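# Variational Bayes Weights of Randomly Compressed Neural Networks: A Poisson–Dirichlet Law and Sharp Pool-Size Exponents for Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Liu, Bhattacharya, and Maiti fit a variational Bayes neural network to each of $N$ random projections and weight the fits by their exponentiated evidence lower bounds (ELBOs). We find the limit law of these weights and the resulting test error. We assume standard Gaussian features, $n/p\to\alpha\in(0,\infty)$, and balanced labels that depend on finitely many directions with linear signal $b\ne0$. The projections are uniform and of bounded dimension, the sigmoid architecture and Gaussian prior are fixed, and each ELBO is maximized exactly.

Put $\kappa=1/(1+\alpha\|b\|^2)$. For a small constant $c_*>0$ and $\log\log n\ll\log N\le n^{c_*}$, the ranked weights converge to the Poisson–Dirichlet law of index $\kappa$. For every $N\le\exp(n^{c_*})$ and every decision threshold, the test error tends to $1/2$. Raising the weights to a power $\tau>\kappa$ does not help. For $\tau<\kappa$, the error still tends to $1/2$ when $N\le p^a$ with $a<\max\{1,\kappa/(2(\kappa-\tau))\}$. This exponent is sharp: above it, once low-ranked networks are discarded and the score is centered, the same networks attain the error of the centroid classifier on the uncompressed data.

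***Index Terms*—** Lower bounds, model averaging, Poisson–Dirichlet distribution, random compression, variational inference.

## I. Introduction

Random projection (RP) makes a Bayesian neural network (BNN) cheap to train when the number of features $p$ is comparable to the sample size $n$. One projection may miss the relevant directions, so many are pooled. The RPVBNN algorithm of Liu, Bhattacharya, and Maiti [1] pools them by variational Bayesian model averaging (BMA). Each network is trained separately and receives a weight proportional to its exponentiated ELBO. This weighting is meant to improve on bagging, which gives poor and good projections the same vote.

The contraction theorem in [1] concerns a single projection. Its condition (C3) asks that the inner weights of a network approximating the truth lie almost in the row space of that projection. A low-dimensional RP will rarely satisfy this. The natural improvement would be a theorem saying that a moderately large pool makes up for the failure.

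We show that, for Gaussian features with $n\asymp p$, the ELBO weights admit no such theorem. We also determine how they must be tempered, and how large the pool must then be.

The reason is a heavy tail. A large ELBO is, to leading order, half the squared norm of a linear score. Over the draw of the projection, the coordinates of this score have variance $1/\kappa>1$. The exponentiated ELBO therefore has a power tail of index $\kappa<1$, and a bounded number of networks carries almost all the weight. So few projections contain almost no information about a new label.

### A. Related Work

BMA over RPs is due to Guhaniyogi and Dunson [2], [3]. Cannings and Samworth [4] select good projections, average them equally, and adjust the decision threshold. Our upper bounds borrow this design. Reeve and Kabán [5] bound the risk of equally weighted compressive ensembles.

That BMA tends to select a model is an old observation [6], [7]. The closest limit theorems are those of Yang and Zhu [8] and Huggins and Miller [9], for a fixed number of misspecified models. Yang and Womack [10] use a stable limit of index one for averaged Bayes factors of overfitted Gaussian linear models. Here the pool grows, the models are singular and nonconjugate, and the index depends on the signal.

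The passage from exponential tails to Poisson–Dirichlet weights comes from the random energy model [11], [12]; see [13] for a recent universality result. A second transition at half the critical inverse temperature is also known there [14]. The new work lies in establishing such a tail for the optimized ELBO of a network, describing the fitted networks, and deducing the test error.

### B. Our Contributions

Under conditions (A1)–(A3) below, we obtain three results. First, we identify the limit law of the variational model weights. Second, we prove that RPVBNN classifies at chance for all pools up to stretched-exponential size. Third, we find the exact pool-size exponent for tempered weights, where the upper bound uses screening and centering. In particular, a pool of size $p^{1+o(1)}$ suffices when its $p$ best networks are averaged equally and centered.

## II. Compressed BNNs and Their Weights

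### A. Network and Prior

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, and write $\varepsilon_i=2y_i-1$. A $d\times p$ matrix $A$ compresses $x$ to $u=Ax$. As in [1], the log-odds are modeled by
$$\eta_\theta(u)=\beta_0+\sum_{j=1}^k\beta_j\psi(\gamma_{j0}+\gamma_j^\top u),\qquad \psi(t)=\frac1{1+e^{-t}}.$$
The prior on $\theta=(\beta,\gamma)$ is $N(0,\sigma^2I)$.

### B. Variational Fit

For a Gaussian law $q$ with independent coordinates, let $\mathrm{KL}(q)$ be its Kullback–Leibler divergence from the prior. The ELBO is the expected log-likelihood under $q$ minus $\mathrm{KL}(q)$. It is continuous and tends to $-\infty$ at the boundary of the parameter range, so it attains its maximum $\mathcal L^*(A)$. Fix a maximizer $q_A$ measurably and put $\bar\eta_A=E_{q_A}\eta_\theta$.

### C. Prediction

Rank a pool $A_1,\dots,A_N$ by decreasing ELBO as $A_{(1)},\dots,A_{(N)}$. For $\tau\ge0$ and $1\le M\le N$, define
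$$\widehat\eta_{\tau,M}(x)=\sum_{r\le M}w_r\,\bar\eta_{A_{(r)}}(A_{(r)}x),\qquad w_r=\frac{e^{\tau\mathcal L^*(A_{(r)})}}{\sum_{l\le M}e^{\tau\mathcal L^*(A_{(l)})}}.\tag{1}$$
Let $R_{\tau,M}(t)$ be the test error of $I[\widehat\eta_{\tau,M}(x)\ge t]$, given the data and the pool. The RPVBNN classifier [1, Eq. (8)], with equal prior model probabilities, is the case $\tau=1$, $M=N$, $t=0$.

The *centered* classifier uses $t=E_x\widehat\eta_{\tau,M}(x)$, which requires only $d$-dimensional Gaussian integrals. We denote its error by $R^\circ_{\tau,M}$.

## III. Theoretical Results

The following conditions hold throughout.

**(A1):** $x\sim N(0,I_p)$ and $n/p\to\alpha\in(0,\infty)$.

**(A2):** $E[\varepsilon\mid x]=g(Vx)$, where $V$ is $m\times p$ with orthonormal rows, and $m$ and $g:\mathbb R^m\to[-1,1]$ are fixed. Moreover, $E\varepsilon=0$ and $b=E[\varepsilon Vx]\ne0$.

**(A3):** $k$ and $\sigma$ are fixed. The $A_j$ are i.i.d. and independent of the data. The dimension $d$ of each is drawn from a fixed law on $\{1,\dots,\bar d\}$. Given $d$, the matrix is uniform among those with orthonormal rows.

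Condition (A2) fixes the intrinsic dimension and imposes no smoothness. Condition (A3) describes the final averaging step of RPVBNN for a bounded window of dimensions, with orthonormalized Gaussian projections. Define
$$\kappa=\frac1{1+\alpha\|b\|^2},\qquad a^*(\tau)=\max\Big\{1,\frac{\kappa}{2(\kappa-\tau)}\Big\}\quad(0\le\tau\le\kappa),$$
with $a^*(\kappa)=\infty$. For an independent $\xi\sim N(0,1)$, let
$$\mathcal R(\rho)=P\Big(\varepsilon\big(\rho\, b^\top Vx/\|b\|+\sqrt{1-\rho^2}\,\xi\big)<0\Big).$$
The centroid classifier $I[\sum_i\varepsilon_ix_i^\top x\ge0]$ has limiting error $\mathcal R(\sqrt{1-\kappa})$; see (3) below.

In the theorems, $\tau$ is fixed, and $c_*>0$ depends only on $\tau$ and the fixed quantities in (A1)–(A3).

***Theorem 1 (weights):*** Let $M=N$, $\log N/\log\log n\to\infty$, and $\log N\le n^{c_*}$. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. If $\tau>\kappa$, then, in distribution in $\ell^1$,
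$$(w_r)_{r\ge1}\longrightarrow\Big(T_r^{-\tau/\kappa}\Big/\sum_lT_l^{-\tau/\kappa}\Big)_{r\ge1}.$$
If $\tau\le\kappa$, then $w_1\to0$ in probability.

The limit is the Poisson–Dirichlet law $\mathrm{PD}(\kappa/\tau,0)$, whose expected sum of squares is $1-\kappa/\tau$ [15]. For RPVBNN, two independent draws from the model posterior thus select the same projection with limiting probability $\alpha\|b\|^2/(1+\alpha\|b\|^2)$. This does not depend on the pool size, the width, the prior variance, or the projected dimension.

***Theorem 2 (lower bound):*** Let $1\le M\le N$, and suppose that either

1. $\tau>\kappa$ and $N\le\exp(n^{c_*})$; or
2. $\tau\le\kappa$ and $N\le p^a$ for a fixed $a<a^*(\tau)$.

Then $\sup_t|R_{\tau,M}(t)-1/2|\to0$ in probability.

Since $\kappa<1$, RPVBNN always has $\tau>\kappa$.

***Theorem 3 (upper bounds):*** The following limits hold in probability.

1. If $\tau<\kappa$, $N=\lceil p^a\rceil$ with $a>a^*(\tau)$, and $M=\lceil Ne^{-\sqrt{\log n}}\rceil$, then $R^\circ_{\tau,M}\to\mathcal R(\sqrt{1-\kappa})$.
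2. If $\log N\le n^{c_*}$, $\log(N/M)/\log\log(nN)\to\infty$, and $2M\log(N/M)/p\to\lambda\in[0,\infty]$, then
$$R^\circ_{0,M}\to\mathcal R\Big(\sqrt{(1-\kappa)\lambda/(1+\lambda)}\Big),$$
where $\lambda/(1+\lambda)=1$ at $\lambda=\infty$.

The supplement below contains the proofs.

## IV. An Example

Let $y$ indicate that the first feature is positive. Then $\|b\|^2=2/\pi$ and $\mathcal R(\rho)=\arccos(\rho)/\pi$. Take $N=\lceil pe^{\sqrt{\log n}}\rceil$. The table evaluates the limits in Theorems 1–3 for this single pool of trained networks.

| $n/p$ | $\kappa$ | $E\sum_r w_r^2$ for RPVBNN | Error of RPVBNN | Error of the centered average of the best $p$ |
|---|---|---|---|---|
| 1/2 | 0.76 | 0.24 | 0.50 | 0.34 |
| 1 | 0.61 | 0.39 | 0.50 | 0.29 |
| 10 | 0.14 | 0.86 | 0.50 | 0.12 |

## V. Conclusion

Under (A1)–(A3), the trained networks contain useful information that the ELBO weights discard. With screening and centering allowed, the pool-size exponent equals $1$ for $\tau\le\kappa/2$, increases on $(\kappa/2,\kappa)$, and is infinite from $\kappa$ on. This is consistent with the single-projection theorem of [1], but shows that pooling cannot replace its alignment condition at any polynomial cost.

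We have not treated pools larger than $\exp(n^{c_*})$, growing $k$ or $d$, inexact optimization, or the sparse projections used in the experiments of [1]. We also do not know whether Theorem 3(1) holds without screening.

## Supplement: Proofs

### A. Notation and Tools

Put $H=\log(nN)$, $\kappa_n=1/(1+\|b\|^2n/p)$, and $c_0=1/(2\bar d+4)$. Positive constants $C,c$ may change between occurrences and never depend on $c_*$. We choose $c_*$ last, so small that each of the finitely many powers $H^C$ below is $o(n^{c_0})$.

Let $\mu$ be the law of $A$, and let $\phi=N(0,I_d)$. With $u_i=Ax_i$, write
$$|h|_n^2=\sum_ih(u_i)^2,\qquad |h|_*^2=n\int h^2d\phi,\qquad\langle\varepsilon,h\rangle=\sum_i\varepsilon_ih(u_i),$$
$$\ell(h)=\langle\varepsilon,h\rangle-\sum_i\log\cosh h(u_i).$$
Set $h_\theta=\eta_\theta/2$ and $\bar h=\bar\eta_A/2$. The log-likelihood equals $\ell(h_\theta)-n\log2$. In (1) we may therefore replace $\mathcal L^*$ by
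$$F(A)=\max_q\{E_q\ell(h_\theta)-\mathrm{KL}(q)\}+\tfrac{k+1}2\log n.$$

We use three standard facts.

**(T1)** A parametric class computed by a fixed number of arithmetic operations and exponentials is VC-subgraph [16]. In any $L^2$ space, a subclass with envelope $E$ has a $\delta\|E\|$-net of size at most $C\delta^{-C}$ for $\delta<1$ [17, Th. 2.6.7].

**(T2)** The 1-Lipschitz functions on a ball of radius $R$ in $\mathbb R^d$ that vanish at its center have a uniform $\delta$-net of log-cardinality at most $(CR/\delta)^d$ [17, Th. 2.7.1].

**(T3)** A 1-Lipschitz function of a uniform $d\times p$ matrix with orthonormal rows deviates from its mean by $t$ with probability at most $2e^{-cpt^2}$. The same holds for a 1-Lipschitz function of any number of independent uniform points of $S^{p-2}$ [18].

We also need a Gaussian version of the variance-drop inequality of [19]. For matrices $A_j$ with orthonormal rows,
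$$\operatorname{Var}_x\sum_jf_j(A_jx)\le\Big\|\sum_jA_j^\top A_j\Big\|\sum_j\operatorname{Var}_\phi f_j.\tag{2}$$
Indeed, on the Hermite chaos of order $l\ge1$, the best constant is at most $\|\sum_jP_j^{\otimes l}\|$, where $P_j=A_j^\top A_j$. Now use $P_j^{\otimes l}\preceq P_j\otimes I$.

Let $X$ be the data matrix, and write $n^{-1/2}X^\top\varepsilon=\nu e$ with $\nu>0$ and $\|e\|=1$. Then $\nu Ve=\sqrt n\,b+O_P(1)$, while the part of $\nu e$ orthogonal to the rows of $V$ is standard Gaussian. With probability tending to one, the data are therefore *typical*:
$$\begin{gathered}\nu^2=\frac p{\kappa_n}\big(1+O(n^{-1/3})\big),\qquad Ve=\sqrt{1-\kappa}\,\frac b{\|b\|}+o(1),\qquad\|X\|\le C\sqrt n,\\ \max_i\big|\|x_i\|/\sqrt p-1\big|\le n^{-1/3},\qquad\max_i|e^\top x_i|\le\log n.\end{gathered}\tag{3}$$
For the last bound, separate the $i$th summand of $X^\top\varepsilon$ from the others, which are independent of $x_i$.

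For a projection $A$, define
$$\mathbf a=Ae,\qquad z=\nu\mathbf a=n^{-1/2}\sum_i\varepsilon_iu_i,\qquad Z=\|z\|^2/2,\qquad h_z(u)=z^\top u/\sqrt n.$$
Given the data and $d$, we have
$$A=\mathbf ae^\top+(I-\mathbf a\mathbf a^\top)^{1/2}W.\tag{4}$$
Here $W$ has uniform orthonormal rows in $e^\perp$ and is independent of $\mathbf a$, whose density is proportional to $(1-\|\mathbf a\|^2)^{(p-d-2)/2}$. For typical data, the density of $Z$ is thus
$$(1+o(1))\,\kappa_n^{d/2}t^{d/2-1}e^{-\kappa_nt}/\Gamma(d/2),\qquad\text{uniformly for }0<t\le H^7.\tag{5}$$

Finally, let
$$\mathcal H=\{h_\theta(u)+v^\top u:\|\theta\|\le H^5,\ \|v\|\le1\},\qquad G=\sup_{h\in\mathcal H}\ell(h)\ge0.$$
These $h_\theta$ are analytic and bounded by $CH^5$ on complex polydiscs of radius $1/(dH^5)$ around real points. Take Taylor polynomials of degree $C\log n$ on cubes of side $1/(dH^5)$. This gives a linear space $\mathcal P$ of piecewise polynomials, of dimension $D\le H^C$, that approximates every $h\in\mathcal H$ within $n^{-2}$ on $[-H^2,H^2]^d$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto $\{(f(u_i))_i:f\in\mathcal P\}$.

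### B. Regular Projections

Under the null law $P_0$, let the $u_i\sim\phi$ and the fair signs $\varepsilon_i$ all be independent. Then $E_0[e^{\ell(h)}\mid(u_i)]=1$. Given $A$, the true law of $(u_i,\varepsilon_i)_i$ has $P_0$-density
$$\mathrm{LR}=\prod_i\big(1+\varepsilon_ig_A(u_i)\big),\qquad g_A(u)=E[\varepsilon\mid Ax=u].$$
Put $b_A=AV^\top b$. Call $A$ *regular* if the following hold.

- **(R1)** $\|AV^\top\|\le H^2/\sqrt n$, $\max_i\|u_i\|\le H^2$, $\|z\|\le H^3$, and $\|n^{-1}\sum_iu_iu_i^\top-I\|\le n^{-1/3}$.
- **(R2)** $\mathrm{LR}\le\exp(1+\sqrt n\,b_A^\top z-n\|b_A\|^2/2)$.
- **(R3)** $\sup_{\|\theta\|\le n}\ell(h_\theta)\le H^7$ and $\|\Pi\varepsilon\|\le\sqrt DH^4$.
- **(R4)** $|h_\theta|_*^2\le2|h_\theta|_n^2+H^C$ whenever $\|\theta\|\le H^5$.
- **(R5)** $|\sum_i\omega_i(f(u_i)-\int fd\phi)|\le n^{1-c_0}$ for all 1-Lipschitz $f$, both for $\omega_i=1$ and for $\omega_i=\varepsilon_ie^\top x_i$.

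***Lemma 1:*** The probability that the data are typical and $A$ is not regular is at most $Ce^{-H^2}$.

*Proof:* (R1) follows from Gaussian and spherical tail bounds. For $z$, note that given $A$, the vectors $\varepsilon_iu_i$ are i.i.d. and sub-Gaussian with mean $b_A$. We bound each remaining failure on (R1).

For (R2), put $B=AV^\top$. Given $Ax=u$, we have $Vx\sim N(B^\top u,I-B^\top B)$. Replacing this covariance by $I$ costs $O(\|B\|^2)$ in total variation. The standard Gaussian smoothing of $g$ has bounded second derivatives, and has value $0$ and gradient $b$ at the origin. Hence $|g_A(u_i)-b_A^\top u_i|\le H^C/n$ and $|g_A(u_i)|\le H^C/\sqrt n$. Expanding the logarithm gives
$$\log\mathrm{LR}=\sqrt n\,b_A^\top z-\tfrac n2\|b_A\|^2+\sum_i\varepsilon_i\big(g_A(u_i)-b_A^\top u_i\big)+o(1).$$
Given $A$ and $(u_i)$, the last sum has mean $o(1)$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $\exp(-n/H^C)$.

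On (R1) and (R2), $\mathrm{LR}\le e^{1+H^6/2}$, so we may check (R3) under $P_0$. A parameter net of size $n^C$ and Markov's inequality show that its first part fails with probability at most $n^Ce^{-H^7}$. Hoeffding's inequality in a basis of the range of $\Pi$ gives $2De^{-H^8/2}$ for its second part.

For (R4), apply the lower-tail Chernoff bound to $h_\theta(u_i)^2\in[0,CH^{10}]$ on an $n^{-2}$-net of parameters.

For (R5), compose $f$ with the nearest-point map onto the ball of radius $H^2$. This changes $\int fd\phi$ negligibly. For fixed data and $f$, the sum divided by $n$ is a Lipschitz function of $A$ with constant $\|\omega\|\|X\|/n\le C$. Its mean is $O(n^{-1/3})$, because each $Ax_i$ is within that Wasserstein distance of $\phi$. Apply (T3) on the net in (T2) with $\delta=cn^{-c_0}$. The exponent $cn^{1-2c_0}$ dominates the entropy $H^Cn^{\bar dc_0}$. ∎

For regular $A$ and any $h$ within $2n^{-2}$ of $\mathcal P$ on the cube, (R3) gives
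$$|\langle\varepsilon,h\rangle|\le H^C|h|_n+o(1).\tag{6}$$
Since $\log\cosh t\ge t^2/(2+|t|)$, it follows that
$$\ell(h)\le H^C-H^{-C}|h|_n^2,\qquad h\in\mathcal H.\tag{7}$$

### C. The Fitted Network

***Lemma 2:*** For regular $A$,
$$Z-C\log H\le F\le G+C\log H,\qquad|\bar h|_*\le H^C.$$
If also $G\le Z+C_1\log H$, then, with constants depending on $C_1$,
$$E_{q_A}\|\beta\|^2\le H^C/n,\qquad|\bar h-h_z|_*^2\le C\log H.$$

*Proof: Step 1 (lower bound).* Let $\delta$ be a sufficiently large negative power of $H$. Define $q_0$ by giving $\gamma_1$ mean $\delta z$, $\beta_1$ mean $8/(\delta\sqrt n)$, $\beta_0$ mean $-4/(\delta\sqrt n)$, and all other coordinates mean zero. The standard deviations are $n^{-1/2}$ for the $\beta$ coordinates and $\delta^2$ for the $\gamma$ coordinates. Then $\mathrm{KL}(q_0)=\frac{k+1}2\log n+O(\log H)$.

From $\psi(t)=1/2+t/4+O(|t|^3)$ we get $|E_{q_0}h_\theta-h_z|_n\le\delta H^{16}$. Also $\sum_i\operatorname{Var}_{q_0}h_\theta(u_i)\le C$. By (6), (R1), and $\log\cosh t\le t^2/2$, we obtain $E_{q_0}\ell(h_\theta)\ge Z-C$. This proves the lower bound on $F$. The same calculation gives $\ell(h_z)\ge Z-1$.

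*Step 2 (localization).* Let $q=q_A$. By Step 1, $E_q\ell-\mathrm{KL}(q)\ge-C\log n$. The formula for the Gaussian divergence gives
$$\mathrm{KL}(q)\ge\frac{E_q\|\theta\|^2}{4\sigma^2}+\sum_l\log_+\frac1{\operatorname{sd}_q(\theta_l)}-C.\tag{8}$$
As $\ell\le n\log2$, we have $E_q\|\theta\|^2\le Cn$, so $q(\|\theta\|>n)\le C/n$. Now (R3) gives $E_q\ell\le H^7+C$, and hence $E_q\|\theta\|^2\le CH^7$.

Because $q$ is Gaussian, $q(\|\theta\|>H^5)\le e^{-cH^3}$. This event is negligible in all expectations below. By (7),
$$E_q|h_\theta|_n^2\le H^C.\tag{9}$$
Jensen's inequality and (R4) give $|\bar h|_*\le H^C$.

*Step 3 (upper bound).* Let $\bar\beta_j$ and $s_j$ be the mean and standard deviation of $\beta_j$. Write $\Gamma_j=(\gamma_{j0},\gamma_j)$, and let $\psi_j(u)$ be the output of unit $j$. Independence under $q$ gives
$$\operatorname{Var}_q\eta_\theta(u)=s_0^2+\sum_{j=1}^k\big\{s_j^2E_q\psi_j(u)^2+\bar\beta_j^2\operatorname{Var}_q\psi_j(u)\big\}.\tag{10}$$
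By (9), each term sums to at most $H^C$ over the sample. Since $\psi(t)\ge e^{-|t|}/2$, Jensen's inequality and (R1) give $\sum_iE_q\psi_j(u_i)^2\ge(n/4)e^{-CE_q\|\Gamma_j\|}$. Therefore
$$\log(1/s_j)\ge\tfrac12\log n-C\log H-CE_q\|\Gamma_j\|,$$
with the last term absent for $j=0$. Insert this in (8), and absorb the linear terms in half of the quadratic term. We obtain
$$F\le E_q\ell-\mathcal K+C\log H,\qquad\mathcal K=\sum_{j=1}^k\Big\{\frac{E_q\|\Gamma_j\|^2}{8\sigma^2}+\log_+\frac1{\operatorname{sd}_q(\gamma_{j0})}\Big\}.\tag{11}$$
Since $E_q\ell\le G+o(1)$, the upper bound follows.

*Step 4 (linearity).* Suppose $G\le Z+C_1\log H$. Step 1 and (11) give $\mathcal K\le C\log H$ and $E_q\ell\ge Z-C\log H$.

At least half of the $u_i$ have norm at most $C$. At these points, the input of unit $j$ is Gaussian under $q$. Its mean and standard deviation are $O(\sqrt{\log H})$, and its standard deviation is at least $H^{-C}$. As $\psi'(t)\ge e^{-|t|}/4$, we get $\operatorname{Var}_q\psi_j(u_i)\ge H^{-C}$.

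By (10), $s_0^2\le H^C/n$ and $s_j^2+\bar\beta_j^2\le H^C/n$ for $j\ge1$. Then (9) gives $\bar\beta_0^2\le H^C/n$. Outside an event of negligible $q$-probability, we conclude that
$$h_\theta\text{ and its first two derivatives are bounded by }H^C/\sqrt n\text{ on }\mathbb R^d.\tag{12}$$
The same bounds hold for $\bar h$.

The midpoint $(h_\theta+h_z)/2$ lies in $\mathcal H$, and $\log\cosh$ is strongly convex on $[-1,1]$. Hence
$$cE_q|h_\theta-h_z|_n^2\le G-\tfrac12\big(E_q\ell+\ell(h_z)\big)+o(1)\le C\log H.$$
Thus $|\bar h-h_z|_n^2\le C\log H$. The function $n(\bar h-h_z)^2$ is $H^C$-Lipschitz on the ball of radius $H^2$, and its Gaussian integral outside the ball is $o(1)$. So (R5) gives $|\bar h-h_z|_*^2=|\bar h-h_z|_n^2+o(1)$. ∎

### D. The Tail of the ELBO

Call $A$ *good* if it is regular and $G\le Z+C_1\log H$. Given the data, put $Q(t)=\mu(F>t)$.

***Lemma 3:*** For every $K$ there is a $C_1$ such that the following hold with probability tending to one. First, $\mu(\text{not regular})\le e^{-H^2/2}$. Second,
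$$\mu(F>t,\ \text{not good})\le H^{-K}e^{-\kappa_nt},\qquad t\le3H/\kappa.\tag{13}$$
Third, with $C$ independent of $K$,
$$H^{-C}e^{-\kappa_nt}\le Q(t)\le H^Ce^{-\kappa_nt},\qquad0\le t\le3H/\kappa.\tag{14}$$

*Proof:* The first claim follows from Lemma 1 and Markov's inequality.

Let $\mathcal E$ be the event that the bounds on $\max_i\|u_i\|$, $\|z\|$, and $\|\Pi\varepsilon\|$ in (R1) and (R3) hold. It depends only on $(u_i,\varepsilon_i)_i$, and it implies (6) and (7). On $\mathcal E$, the supremum $G$ may therefore be restricted to $\mathcal H_0=\{h\in\mathcal H:|h|_n\le H^C\}$.

For $h\in\mathcal H_0$, we have $|h(u_i)|\le H^C\Pi_{ii}^{1/2}+n^{-2}$. Since $\operatorname{tr}\Pi\le D$, this envelope has Euclidean norm at most $H^C$. By (T1), for any mesh equal to a fixed negative power of $H$, the class $\mathcal H_0$ has an $|\cdot|_n$-net of size $H^C$ that depends only on $(u_i)$. By (6) and $|\tanh t|\le|t|$, passing to a sufficiently fine net changes $\ell$ by at most one. A union bound gives
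$$P_0(G\ge t,\ \mathcal E)\le H^Ce^{-t}.$$

The density of $b_A/\|b\|$ at $v$ is at most $Cp^{d/2}e^{-(p-d-2)\|v\|^2/2}$. For fixed $z$ with $\|z\|\le H^3$, a Gaussian integral therefore gives
$$\int e^{\sqrt n\,b_A^\top z-n\|b_A\|^2/2}\,d\mu(A)\le Ce^{(1-\kappa_n)Z}.$$
Given $d$, the null law does not depend on $A$. Using (R2) and Fubini's theorem, we obtain, for $t,s\ge0$,
$$P(A\text{ regular},\ G\ge t,\ Z\le t-s)\le H^Ce^{-\kappa_nt-(1-\kappa_n)s}.\tag{15}$$

Take $s=C_1\log H-1$, and sum (15) over the possible values of $\lfloor G\rfloor$. For $C_1$ large and $t\ge0$, the probability that $A$ is regular, is not good, and has $G\ge t-C\log H$ is at most $H^{-K-3}e^{-\kappa_nt}$. At $t=0$ this covers all regular projections that are not good. Apply Markov's inequality at the $O(H)$ integer levels $t$, and use $F\le G+C\log H$. This proves (13).

The lower bound in (14) follows from (5) and $F\ge Z-C\log H$. The upper bound follows from (5), Lemma 2, and (13) with $K=1$. ∎

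The factors $H^{\pm C}$ in (14) are too large to give a limit law. We get around them by comparing each projection with a slightly rotated one. For fixed $\Delta\in\mathbb R$, define $A^\Delta$ by replacing $\mathbf a$ in (4) with $\mathbf a'=\mathbf a\sqrt{1+\Delta/Z}$ and keeping $W$. This changes $Z$ to $Z+\Delta$.

***Lemma 4:*** Let the data be typical and $Z_0/\log H\to\infty$. Uniformly over good $A$ with $Z\ge Z_0$,
$$F(A^\Delta)\ge F(A)+\Delta-o(1).$$

*Proof:* By (3), (4), and (R1), the new inputs satisfy
$$u_i'-u_i=(\mathbf a'-\mathbf a)e^\top x_i+O(H^C/n)=O(H^C/\sqrt n).$$
Evaluate the ELBO of $A^\Delta$ at $q_A$. The divergence term is unchanged. By (12), the sum of the $\log\cosh$ terms changes by $o(1)$, and the linear term changes by
$$\sum_i\varepsilon_i(e^\top x_i)(\mathbf a'-\mathbf a)^\top\nabla\bar h(u_i)+o(1).$$
The function $(\mathbf a'-\mathbf a)^\top\nabla\bar h$ is $(H^C/n)$-Lipschitz, and $\sum_i\varepsilon_ie^\top x_i=\sqrt n\,\nu$. By (R5), the change equals $\sqrt n\,(z'-z)^\top\int\nabla\bar h\,d\phi+o(1)$, where $z'=\nu\mathbf a'$.

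Gaussian integration by parts and Lemma 2 give
$$\sqrt n\int\nabla\bar h\,d\phi=\sqrt n\int u\,\bar h(u)\,d\phi=z+O(\sqrt{\log H}).$$
Since $z'-z=z\{\Delta/(2Z)+O(Z^{-2})\}$, the change is $\Delta+O(\sqrt{\log H/Z})+o(1)$. ∎

### E. Proof of Theorem 1

Condition on typical data satisfying Lemma 3, with $K$ larger than the constant in (14). Put $L=\log N$. The hypotheses give $L/\log H\to\infty$.

For $L/(3\kappa)\le t\le2L/\kappa$, the set $\{F>t,\text{ good}\}$ has measure $(1-o(1))Q(t)$. On this set, $t-C\log H\le Z\le H^6$. The map $A\mapsto A^\Delta$ translates $Z$ and leaves $d$, $W$, and the direction of $\mathbf a$ unchanged. By (5), it multiplies the measure of the set by $e^{-\kappa\Delta}+o(1)$. Lemma 4 gives
$$Q(t+\Delta-o(1))\ge(e^{-\kappa\Delta}-o(1))Q(t).$$
Apply this with shifts slightly larger than $\Delta$, and from $t+\Delta$ with shifts slightly larger than $-\Delta$. It follows that
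$$Q(t+\Delta)/Q(t)\to e^{-\kappa\Delta},\qquad\text{uniformly for }\tfrac L{2\kappa}\le t\le\tfrac{3L}{2\kappa}.\tag{16}$$

Let $t_N=\inf\{t:Q(t)\le1/N\}$. By (14), $t_N=L/\kappa_n+O(\log H)$. By (16), $NQ(t_N+\Delta)\to e^{-\kappa\Delta}$. The values $F(A_j)$ are conditionally i.i.d., so the Poisson limit theorem shows that their order statistics satisfy
$$e^{F_{(r)}-t_N}\to T_r^{-1/\kappa}$$
jointly in distribution, for any finite set of ranks. If $\tau\le\kappa$, then $\sum_rT_r^{-\tau/\kappa}=\infty$ almost surely, so $w_1\to0$.

If $\tau>\kappa$, fix $\kappa'\in(\kappa,\tau)$. For large $n$, we have $NQ(t_N-l)\le e^{\kappa'l}$ for every integer $l\ge0$. For $l\le L/(4\kappa)$, this follows by iterating (16). For larger $l$, it follows from (14) and $Q\le1$. Hence
$$E\sum_je^{\tau(F(A_j)-t_N)}I[F(A_j)\le t_N-l_0]\le\sum_{l\ge l_0}e^{-\tau l+\kappa'(l+1)}.$$
The right side tends to zero as $l_0\to\infty$. The unnormalized ranked weights therefore converge in distribution in $\ell^1$. Normalizing proves the theorem. ∎

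### F. Sums of the Best Networks

Let $J_r$ index the $r$ best members of the pool. Put
$$L_r=\log(N/r),\qquad S_r(x)=\sum_{j\in J_r}\bar h_j(A_jx),\qquad\Lambda_r=\sum_{j\in J_r}\|\mathbf a_j\|^2.$$
Standard deviations below are taken over a new $x$.

***Lemma 5:*** Let $K$ be large. With probability tending to one, all members are regular and the following hold.

(a) For all $r\le N$, with $C$ independent of $K$, at most $rH^{C-K}$ members of $J_r$ are not good, and
$$|F_{(r)}-L_r/\kappa_n|\le C\log H,\qquad\operatorname{sd}(S_r)\le H^C\big(\sqrt{r/n}+r/n\big).$$

(b) Suppose $L_M/\log H\to\infty$. Uniformly for $r\le M$, we have $\Lambda_r=(2+o(1))rL_r/p$. There are also vectors $v_r$ with $\operatorname{sd}(S_r-v_r^\top x)=o(\|v_r\|)$ and
$$e^\top v_r=\frac{\nu\Lambda_r}{\sqrt n},\qquad Vv_r=\frac{\nu\Lambda_r}{\sqrt n}(Ve+o(1)),\qquad\|v_r\|^2=(1+o(1))\frac{\nu^2}n\Lambda_r(1+\Lambda_r).$$

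*Proof: Step 1 (counting).* All members are regular because $Ne^{-H^2/2}\to0$. At each integer level $t$ with $|t|\le3H/\kappa$, count the members with $F>t$, those with $Z>t$, and those that have $F>t$ but are not good. By Markov's inequality, all these counts are at most $H^2$ times their means. By Chernoff's bound, the first count is at least half its mean whenever that mean exceeds $H$.

Together with (5), (13), (14), and $F\ge-C\log H$, this proves the first two claims in (a). It also shows that the $r$th largest $Z_j$ is at most $L_r/\kappa_n+C\log H$.

The good members of $J_r$ lie in $J_r^0=\{j:Z_j\ge L_r/\kappa_n-C\log H\}$, a set of size at most $rH^C$. Since $\sum_{l\le r}L_l\le r(L_r+1)$, we obtain
$$\sum_{j\in J_r}Z_j=r\{L_r/\kappa_n+O(\log H)\}.$$
As $\|\mathbf a_j\|^2=2Z_j/\nu^2$, this gives the formula for $\Lambda_r$. It also gives $\Lambda_r\le CrH/p$ for all $r$.

*Step 2 (geometry).* The set $J_r$ depends on the $W_j$, so we bound all its possible values at once. Condition on the data, the dimensions, and the $\mathbf a_j$. Let $\mathcal J_r$ consist of the $r$-subsets with at most $r/H$ elements outside $J_r^0$. On the event of Step 1, $J_r\in\mathcal J_r$ for large $K$. Since $\log N\le H$, we also have $\log|\mathcal J_r|\le Cr\log H$.

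For $J\in\mathcal J_r$, stack the matrices $W_j$, $j\in J$, into $W_J$. For a fixed unit vector $f=(f_j)$, we have $W_J^\top f=\sum_j\|f_j\|\zeta_j$, with independent uniform unit vectors $\zeta_j\in e^\perp$. The norms $\|W_J^\top f\|$ and $\|VW_J^\top f\|$ are 1-Lipschitz in $(\zeta_j)$. Their mean squares are $1$ and at most $m/(p-1)$, respectively.

Apply (T3) and take a union bound over $r$, over $J$, and over a $1/4$-net of vectors $f$. With $\delta_r=r\log H/p$, this gives
$$\|W_{J_r}W_{J_r}^\top-I\|\le C(\sqrt{\delta_r}+\delta_r),\qquad\|VW_{J_r}^\top\|^2\le C\delta_r.\tag{17}$$
By (4), $\|\sum_{J_r}A_j^\top A_j\|\le C(1+\delta_r+\Lambda_r)$. The last claim in (a) now follows from (2) and $|\bar h_j|_*\le H^C$.

*Step 3 (linear part).* Put $f_j=(1-\|\mathbf a_j\|^2)^{1/2}\mathbf a_j$ and
$$v_r=\frac1{\sqrt n}\sum_{j\in J_r}A_j^\top z_j=\frac\nu{\sqrt n}\big(\Lambda_re+W_{J_r}^\top f\big).$$
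We have $\|f\|^2=(1+o(1))\Lambda_r$, and $\delta_r=o(\Lambda_r)$ for $r\le M$. The three formulas for $v_r$ follow from (17).

For $K$ large, Lemma 2 and part (a) give $\sum_{J_r}|\bar h_j-h_{z_j}|_*^2\le Cr\log H$. By (2),
$$\operatorname{Var}(S_r-v_r^\top x)\le C(1+\Lambda_r)\delta_r=o(\|v_r\|^2).\qquad∎$$

We use the following observation in both remaining proofs. Suppose a score $S$ satisfies
$$\operatorname{sd}(S-v^\top x)=o(\|v\|),\qquad Vv/\|v\|\to\rho\,b/\|b\|,\qquad0\le\rho<1.\tag{18}$$
The Gaussian pair $(Vx,v^\top x/\|v\|)$ then converges in total variation, so the centered classifier has limiting error $\mathcal R(\rho)$. If $\rho=0$, the standardized score has a continuous limit law that is independent of $\varepsilon$. In that case the error tends to $1/2$ uniformly over thresholds.

From now on, rescale the weights so that $w_1=1$, and set $w_r=0$ for $r>M$. With $\chi=\tau/\kappa_n$, Lemma 5(a) gives
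$$H^{-C}r^{-\chi}\le w_r\le H^Cr^{-\chi},\qquad r\le M.\tag{19}$$

### G. Proof of Theorem 2

First let $N=o(p)$. Let $P_N$ project onto the joint row space of the pool. By rotational invariance, $E\operatorname{tr}(VP_NV^\top)\le mN\bar d/p\to0$. The mutual information between $Vx$ and $P_Nx$ is $-\frac12\log\det(I-VP_NV^\top)$, which thus tends to zero. By Pinsker's inequality, all classifiers based on $P_Nx$ have error $1/2+o(1)$, uniformly. This settles the case $\tau\le\kappa/2$.

By passing to subsequences, we may now assume $\tau>\kappa/2$ and $N\ge\sqrt p$. Let $r_0=\lceil H^{C_2}\rceil$, and split $S=\sum_rw_r\bar h_{(r)}(A_{(r)}x)$ into a head $r\le r_0$ and a tail $r>r_0$.

The tail equals $\sum_{r>r_0}(w_r-w_{r+1})(S_r-S_{r_0})$, with nonnegative coefficients. Apply Lemma 5(a), sum by parts, and use (19). Since $\chi$ stays above $1/2$,
$$\sqrt n\,\operatorname{sd}(\text{tail})\le H^C\Big(r_0^{1/2-\chi}+n^{-1/2}\sum_{r\le N}r^{-\chi}\Big).$$
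Choose $C_2$ so that the first term tends to zero. In case 1, the sum is bounded. In case 2, it is at most $p^{a(1-\tau/\kappa)+o(1)}$, where $a(1-\tau/\kappa)<1/2$, and $H=O(\log n)$. In both cases, $\operatorname{sd}(\text{tail})=o(n^{-1/2})$.

Now choose $K$ so that $r_0H^{C-K}<1$. All members of the head are then good and have $Z_j\ge c\log N$. A union bound gives $\|A_jA_l^\top\|\le H^2/\sqrt n$ for all $j\ne l$ in the pool. The stacked rows of the head therefore have Gram matrix $I+o(1)$ in operator norm.

Put $v=n^{-1/2}\sum_{r\le r_0}w_rA_{(r)}^\top z_{(r)}$ and $w_*=\sum_{r\le r_0}w_r^2\ge1$. By (R1), (2), and Lemma 2,
$$\|v\|^2\ge\frac{cw_*\log N}n,\qquad\|Vv\|\le\frac{H^C}n,\qquad\operatorname{Var}(\text{head}-v^\top x)\le\frac{Cw_*\log H}n.$$
Since $\log N/\log H\to\infty$, the score $S$ satisfies (18) with $\rho=0$. ∎

### H. Proof of Theorem 3

For part 2, the score is a positive multiple of $S_M$, and $\Lambda_M\to\lambda$. Lemma 5(b) and (3) give (18) with $\rho^2=(1-\kappa)\lambda/(1+\lambda)$.

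For part 1, we have $H=O(\log n)$ and $L_M\sim\sqrt{\log n}$, so Lemma 5(b) applies. It gives, uniformly for $r\le M$,
$$\operatorname{sd}\big(S_r-\nu n^{-1/2}\Lambda_r\,e^\top x\big)\le C\sqrt{\Lambda_r}+o(\Lambda_r).$$
Write $S=\sum_{r\le M}(w_r-w_{r+1})S_r$ and $\Omega=\sum_{r\le M}(w_r-w_{r+1})\Lambda_r$. Summation by parts and (19) give
$$\Omega\ge p^{-1-o(1)}M^{1-\chi},\qquad\sum_{r\le M}(w_r-w_{r+1})\sqrt{\Lambda_r}\le p^{-1/2+o(1)}M^{(1/2-\chi)_+}.$$
Since $M=p^{a+o(1)}$, the ratio of the second quantity to the first is at most
$$p^{1/2-a\min\{1/2,\,1-\tau/\kappa\}+o(1)}.$$
This tends to zero because $a>a^*(\tau)$. Thus (18) holds with $v=\nu n^{-1/2}\Omega e$ and $\rho=\sqrt{1-\kappa}$. ∎

## References

[1] Z. Liu, S. Bhattacharya, and T. Maiti, "Variational Bayes ensemble learning neural networks with compressed feature space," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, doi: 10.1109/TNNLS.2022.3172276.

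[2] R. Guhaniyogi and D. B. Dunson, "Bayesian compressed regression," *J. Amer. Stat. Assoc.*, vol. 110, 2015.

[3] R. Guhaniyogi and D. B. Dunson, "Compressed Gaussian process for manifold regression," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] T. I. Cannings and R. J. Samworth, "Random-projection ensemble classification," *J. Roy. Stat. Soc. B*, vol. 79, 2017.

[5] H. W. J. Reeve and A. Kabán, "Statistical optimality conditions for compressive ensembles," 2021, arXiv:2106.01092.

[6] P. Domingos, "Bayesian averaging of classifiers and the overfitting problem," in *Proc. ICML*, 2000.

[7] T. Minka, "Bayesian model averaging is not model combination," technical note, 2002.

[8] Z. Yang and T. Zhu, "Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees," *Proc. Nat. Acad. Sci. USA*, vol. 115, 2018.

[9] J. H. Huggins and J. W. Miller, "Reproducible model selection using bagged posteriors," *Bayesian Anal.*, vol. 18, 2023.

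[10] Z. Yang and A. Womack, "Revisiting high dimensional Bayesian model selection for Gaussian regression," 2019, arXiv:1905.06224.

[11] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[12] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Commun. Math. Phys.*, vol. 108, 1987.

[13] F. Concetti and S. Franchini, "REM universality and Poisson-Dirichlet Gibbs weights for linear random energy," 2026, arXiv:2606.07757.

[14] A. Bovier, I. Kurkova, and M. Löwe, "Fluctuations of the free energy in the REM and the p-spin SK models," *Ann. Probab.*, vol. 30, 2002.

[15] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Ann. Probab.*, vol. 25, 1997.

[16] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, 1997.

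[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[19] S. Artstein, K. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, 2004.
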